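# The Price of Smooth Sensitivity in Private Confidence Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-shot confidence regions of Pandey, Sarkar, Loh and Mukherjee handle estimators with large global sensitivity by scaling noise to a $\beta$-smooth sensitivity bound $S$. This weakens $\mu$-Gaussian differential privacy (GDP) to $(\mu,\delta)$-GDP and inflates the noise by a factor that grows as $\delta\to0$. We determine how much of this cost is necessary. In dimension $d$, the optimal worst-case error is
$$\frac{\sqrt d\,S}{\mu}\,e^{\Lambda\pm O(1+\sqrt\Lambda)},\qquad \Lambda=\frac\beta\mu\min\Big\{\frac{d\beta}{\mu},\ \sqrt{2\log\frac\mu\delta}\Big\}.$$
The lower bound holds for all mechanisms and includes $\delta=0$. Up to a constant in the exponent, it also holds for the radius of any private confidence ball built from i.i.d. data. In low dimension $\delta$ is unnecessary: their algorithm, without modification, is exactly $\mu$-GDP for $d\lesssim\log(1/\delta)$.

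## 1 Introduction

Suppose we observe a dataset $D$ of $n$ records and want a private confidence region for a parameter in $\mathbb R^d$. Pandey, Sarkar, Loh and Mukherjee [PSLM26] show that two noisy releases suffice: an estimate for the center and a resampling quantile for the radius. When the estimator has small global sensitivity, their region is $\mu$-GDP.

Some estimators, which they call *S-friendly*, only have small smooth sensitivity. For these, their algorithm CR-SS calls a propose-test-release subroutine, PTR-GDP. The subroutine multiplies the smooth sensitivity by a log-normal variable and a safety margin, and uses the product as the scale of Gaussian noise. This has two costs. The guarantee becomes $(\mu,\delta)$-GDP, and the margin multiplies the error by $\exp\{\Theta((\beta/\mu)\sqrt{\log(1/\delta)})\}$.

**How large can $\beta$ be?** The margin is bounded if $\beta\lesssim\mu/\sqrt{\log(1/\delta)}$, and [PSLM26] choose $\beta$ in this range. However, smooth sensitivity rises toward global sensitivity as $\beta$ decreases. The usable range of $\beta$ therefore decides which estimators the method can handle.

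### 1.1 Our contributions

Write $D\sim D'$ if two datasets differ in one record. All norms are Euclidean.

**Definition 1.1 (Smooth pair).** Functions $\theta:\mathcal X^n\to\mathbb R^d$ and $S:\mathcal X^n\to(0,\infty)$ form a *$\beta$-smooth pair* if, for all $D\sim D'$,
$$\|\theta(D)-\theta(D')\|\le S(D)\qquad\text{and}\qquad S(D)\le e^\beta S(D').$$

**Definition 1.2 (Optimal multiplier).** Let $A^\star(d,\beta,\mu,\delta)$ be the infimum of the numbers $A$ such that every $\beta$-smooth pair, on any $\mathcal X^n$, has a $(\mu,\delta)$-GDP mechanism $M$ with
$$\mathbb P\big(\|M(D)-\theta(D)\|\le A\,S(D)\big)\ge0.9\quad\text{for all }D.$$

The mechanism may depend on the pair, inspect the whole dataset, and take unlimited time. We ask:

*What is the least error that a smooth sensitivity bound guarantees, and when does a positive $\delta$ reduce it?*

Throughout, put
$$b=\beta/\mu,\qquad z=\sqrt{2\log(\mu/\delta)},\qquad \Lambda=b\min\{bd,z\},$$
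with $z=\infty$ when $\delta=0$.

**Assumption 1.3.** $0<\beta,\mu\le1$, $0\le\delta<\mu$, and $z\ge\max\{4,b\}$.

This assumption implies $b\le\sqrt\Lambda$.

**Theorem 1.4.** There is a universal constant $C$ such that, under Assumption 1.3 and for all $d\ge1$,
$$\Big|\log\frac{\mu\,A^\star(d,\beta,\mu,\delta)}{\sqrt d}-\Lambda\Big|\le C(1+\sqrt\Lambda).$$

This determines $A^\star$ up to a constant factor when $\Lambda$ is bounded, and determines the leading constant of the exponent when $\Lambda\to\infty$. Our results have four consequences.

- **The range of $\beta$.** Smooth sensitivity guarantees the Gaussian-mechanism error $O(\sqrt d\,S/\mu)$ if and only if $\beta=O\big(\mu/\sqrt{\min\{d,\log(\mu/\delta)\}}\big)$.
- **Low dimension.** If $bd\le z$, exact GDP attains the optimal exponent. Moreover, CR-SS is itself exactly $\mu$-GDP for $d\lesssim\log(1/\delta)$ (Corollary 6.1).
- **High dimension.** If $bd>z$, the safety margin cannot be removed. Every mechanism pays the exponent $bz$, and insisting on $\delta=0$ raises it to $b^2d$.
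- **Confidence regions.** The factor $e^{\Omega(\Lambda)}$ persists for i.i.d. data, even when the non-private estimator is exactly correct with high probability (Theorem 5.2).

### 1.2 Comparison with existing works

| Method | Privacy | Dimension | Error divided by $S(D)$ |
|---|---|---|---|
| Laplace log-normal [BS19] | $\mu^2/2$-zCDP | $1$ | $\mu^{-1}e^{(3/2+o(1))b^2}$ as $b\to\infty$ |
| PTR-GDP [PSLM26] | $(\mu,\delta)$-GDP, $\delta>0$ | any | $\mu^{-1}\sqrt d\,e^{\sqrt2\,b\,\Phi^{-1}(1-\delta)+O(1+b)}$ |
| This paper, upper and lower bounds | $(\mu,\delta)$-GDP, $\delta\ge0$ | any | $\mu^{-1}\sqrt d\,e^{\Lambda\pm O(1+\sqrt\Lambda)}$ |

*Table 1: Error with probability $0.9$ at total privacy parameter $\mu$.*

Since $\mu$-GDP implies $\mu^2/2$-zero-concentrated differential privacy (zCDP), our result improves the first row in privacy, dimension and exponent. When $z<bd$, our upper bound is PTR-GDP with retuned parameters, and the new part is the lower bound.

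## 2 Related Work

Smooth sensitivity was introduced in [NRS07], and propose-test-release in [DL09]. Noise distributions for pure $\varepsilon$-DP are studied in [NRS07, BS19, HT24, SID26]. They require $\beta<\varepsilon$ in one dimension, and the multivariate mechanism of [SID26] requires $\beta<\varepsilon/d$.

The closest work is by Bun and Steinke [BS19]. They showed that a hidden log-normal scale gives zCDP, with no $\delta$, for one-dimensional Laplace or uniform noise. Theorem 4.4 carries this idea to multivariate Gaussian noise and GDP, by a different proof. Their lower bounds concern the noise distribution of an additive one-dimensional mechanism, whereas ours apply to every mechanism.

We use several familiar tools. Hladík and Tětek [HT24] integrate the pure privacy loss along a path of shifts and dilations. We follow such a path but control the score by Stein's method [Ste72], as in comparison inequalities for bounded Stein kernels [Sau19]. The lower bound iterates a packing argument [HT10] across scales and takes a direct sum over blocks of coordinates. Lemma C.2 is an explicit form of the classical Lipschitz extension property of trees [Kir98].

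## 3 Preliminaries

Let $\Phi$ and $\phi$ be the standard normal CDF and density. A mechanism $M$ is **$(\mu,\delta)$-GDP** if, for all $D\sim D'$ and all tests $f$ with values in $[0,1]$,
$$\mathbb Ef(M(D))\le\Phi\big(\Phi^{-1}(\mathbb Ef(M(D')))+\mu\big)+\delta.\tag{1}$$
This restates the trade-off definition in [PSLM26]. The case $\delta=0$ is $\mu$-GDP [DRS22], which we call *exact* GDP. It is preserved by post-processing and by data-independent mixtures. The adaptive composition of $\mu_1$-GDP and $\mu_2$-GDP mechanisms is $\sqrt{\mu_1^2+\mu_2^2}$-GDP [DRS22].

## 4 Exact GDP for S-friendly estimators

### 4.1 A sufficient condition on the noise

**Definition 4.1.** Let $p$ be a positive, smooth, spherically symmetric density on $\mathbb R^d$ with $-\nabla\log p(x)=\lambda(x)x$, where $\lambda$ is positive and smooth. Put $h(u)=\lambda(x)\|x\|^2$ for $\|x\|=e^u$. For $\sigma>0$, we call $p$ *$\sigma$-regular* if
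$$h'(u)\le\frac{2h(u)}{1+2\sigma^2h(u)}\quad\text{for all }u\in\mathbb R.\tag{2}$$

**Proposition 4.2.** Let $(\theta,S)$ be a $\beta$-smooth pair, let $W$ have a $\sigma$-regular density, and let $c>0$. Then $\theta(D)+cS(D)W$ is $\sqrt{\beta^2/\sigma^2+\lambda(0)/c^2}$-GDP.

**Lemma 4.3.** The following densities are $\sigma$-regular.

(a) *Gaussian log-normal:* the density of $e^{\sigma Z}G$, for independent $Z\sim N(0,1)$ and $G\sim N(0,I_d)$. Here $\lambda(0)=e^{2\sigma^2(d+1)}$.

(b) *Lambert:* $p(x)\propto\exp\{-(y^2+2y)/(8\sigma^2)\}$, where $y\ge0$ solves $ye^y=2\sigma^2\|x\|^2$. Here $\lambda(0)=1$, and $\|W\|\le\sqrt{20d}\,e^{\sigma^2d+5\sigma}$ with probability at least $0.9$.

### 4.2 Propose-test-release without $\delta$

> **Algorithm 1** (PTR-GDP with a free offset)
>
> **Input:** dataset $D$, $\beta$-smooth pair $(\theta,S)$, budgets $\mu_1,\mu_2>0$, offset $t$.
>
> 1. Set $\sigma=\beta/\mu_1$ and draw independent $Z\sim N(0,1)$, $G\sim N(0,I_d)$.
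> 2. Set $\mathcal B=S(D)e^{\sigma(Z+t)}$.
> 3. Return $\theta(D)+(\mathcal B/\mu_2)G$.

The subroutine of [PSLM26] is the case $\mu_1=\mu_2$ and $t=\Phi^{-1}(1-\delta)$. Their analysis treats $\mathcal B$ as public and charges $\delta$ for the event that it is too small. Part (a) below uses the fact that $\mathcal B$ is never released.

**Theorem 4.4.** Let $\mu^2=\mu_1^2+\mu_2^2$.

(a) If $t\ge\sigma(d+1)$, then Algorithm 1 is exactly $\mu$-GDP.

(b) If $t\ge\sigma$, then Algorithm 1 is $(\mu,\mu_2e^{-t^2/2})$-GDP.

For example, suppose $b\sqrt d<1$ and take $\sigma^2=b/\sqrt d$ and $t=\sigma(d+1)$. The mean squared error is
$$\frac{d\,S(D)^2}{\mu_2^2}e^{2\sigma^2(d+2)}\le\frac{d\,S(D)^2}{\mu^2}\cdot\frac{e^{6b\sqrt d}}{1-b\sqrt d}.$$
As $b\sqrt d\to0$, this matches the Gaussian mechanism with $S(D)$ in place of the global sensitivity. For $d=1$ it is asymptotically half the Laplace log-normal variance in [BS19].

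**Theorem 4.5 (Upper bound).** Under Assumption 1.3,
$$A^\star(d,\beta,\mu,\delta)\le\frac{\sqrt{20d(2+\Lambda)}}{\mu}\,e^{\Lambda+8\sqrt\Lambda+1}.$$
The mechanism uses Lambert noise if $bd\le z$ and Algorithm 1 otherwise. It evaluates $\theta$ and $S$ once.

The proofs for this section are in Appendix B.

## 5 Lower bounds for S-friendly estimators

### 5.1 Releasing the estimator

**Theorem 5.1.** Let Assumption 1.3 hold. Let $A=\sqrt d/(8000\mu)$ or, provided $\Lambda\ge400$, let
$$A=\frac{\sqrt d}{12\mu}\,e^{\Lambda-15\sqrt\Lambda}.$$
For all sufficiently large $n$, there is a $\beta$-smooth pair such that every $(\mu,\delta)$-GDP mechanism $M$ satisfies, on some dataset $D$,
$$\mathbb P\big(\|M(D)-\theta(D)\|\ge A\,S(D)\big)>3/4.$$

Theorems 4.5 and 5.1 together prove Theorem 1.4.

The hard datasets describe paths in a tree of nested balls, and each record shrinks the scale by $e^{-\beta}$. Suppose a mechanism hits the correct ball with probability $\Phi(-t)$. Erasing $k$ records reduces this by a factor of roughly $e^{-k\mu t}$ at worst. The shortened dataset, however, must serve about $e^{k\beta d}$ disjoint balls. If $t<bd$, the total probability grows at every scale and eventually exceeds one. Since $\delta$ is negligible while $t<z$, the critical value is $t=\min\{bd,z\}$. Reaching it takes $t/\mu$ records, over which the scale changes by $e^{\Lambda}$. Appendix C makes this precise.

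### 5.2 Confidence regions from i.i.d. data

Let $\Lambda'=(b/8)\min\{bd/8,z\}$, so that $\Lambda/64\le\Lambda'\le\Lambda/8$.

**Theorem 5.2.** Let Assumption 1.3 hold, and suppose
$$\Lambda'\ge400,\qquad \beta\le1/\log(3d),\qquad n\ge16d\,(\Lambda')^{3/2}/\beta.$$
There exist a finite family of distributions $\mathcal P$, a parameter $\vartheta:\mathcal P\to\mathbb R^d$, a permutation-invariant $\beta$-smooth pair $(\theta,S)$, and $\Gamma>0$ such that the following hold for $D\sim P^n$.

(a) For each $P\in\mathcal P$, with probability at least $0.97$, $\theta(D)=\vartheta(P)$ and $S(D)=\Gamma$.

(b) Suppose a $(\mu,\delta)$-GDP mechanism outputs a ball that covers $\vartheta(P)$ with probability at least $0.8$ for every $P\in\mathcal P$. Then for some $P\in\mathcal P$, with probability more than $1/2$, the radius is at least
$$\frac{\sqrt d\,\Gamma}{96\mu}\,e^{\Lambda'-15\sqrt{\Lambda'}}\ \ge\ \frac{\sqrt d\,\Gamma}{96\mu}\,e^{\Lambda/256}.$$

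By (a), a non-private ball of radius zero has coverage $0.97$, so the whole radius in (b) is due to privacy. Conversely, (a) and Theorem 4.5 give a private ball with coverage $0.87$ and radius $\mu^{-1}\sqrt d\,\Gamma e^{O(\Lambda)}$. The proof of Theorem 5.2 is in Appendix C.

## 6 Applications

CR-SS draws $B$ resamples of size $m$, with indices independent of the data. It aborts, with probability at most $\rho$, if an index occurs more than $\kappa_\star\ge1$ times in one resample. Otherwise it forms a scaled resampling quantile $Q_{n,m}$. For fixed accepted indices, [PSLM26, Lemma 5.5] gives a function $S_Q$ such that $(Q_{n,m},S_Q)$ is a one-dimensional $\kappa_\star\beta$-smooth pair.

The algorithm releases $\widetilde\theta$ and $\widetilde Q$ by applying Algorithm 1 to $(\theta,S)$ and $(Q_{n,m},S_Q)$, with
$$\mu_1=\mu_2=\frac\mu2,\qquad t=\Phi^{-1}(1-\delta/2),\qquad \beta=\frac1{2\kappa_\star}\min\Big\{1,\frac{\mu}{4\sqrt{\log(B/(\delta\rho))}}\Big\}.\tag{3}$$
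The region has center $\widetilde\theta$ and radius $\max\{\widetilde Q,0\}/\tau_n$, where $\tau_n$ is the estimator's convergence rate.

### 6.1 The unmodified algorithm

**Corollary 6.1.** Let $\mu>0$ and $0<\delta\le0.1$. CR-SS with parameters (3) is exactly $\mu$-GDP whenever
$$d+1\le4\kappa_\star\,\Phi^{-1}(1-\delta/2)\sqrt{\log(B/(\delta\rho))}.$$

*Proof.* Fix the indices. The first call has $\sigma=2\beta/\mu$, so the hypothesis gives $t\ge\sigma(d+1)$. The second has dimension one and $\sigma=2\kappa_\star\beta/\mu\le1/4$, so $t\ge2\sigma$. By Theorem 4.4(a), each call is $\mu/\sqrt2$-GDP. Compose the calls and average over the indices. ∎

For $\delta=10^{-6}$ this covers every $d\le71$, whatever the values of $B$, $\rho$ and $\kappa_\star$. In particular, the intervals of [PSLM26] for quantiles and degenerate U-statistics are exactly GDP, with their utility guarantees unchanged.

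### 6.2 Exact GDP in every dimension

**Corollary 6.2.** Run CR-SS with $\beta\le\mu/(2\max\{\sqrt{d+1},\kappa_\star\})$. In each call, use the offset $t=\sigma(d'+1)$, where $d'$ is the dimension of that call. The result is exactly $\mu$-GDP.

Suppose also that $\tau_n\|\theta(D)-\vartheta(P)\|$ converges in law to a continuous CDF $F$, that $Q_{n,m}\to F^{-1}(1-\alpha)$ in probability, and that $\rho\to0$. If $\tau_n\sqrt d\,S(D)/\mu$ and $S_Q(D)/\mu$ tend to zero in probability, then the coverage tends to $1-\alpha$.

*Proof.* Privacy follows as in Corollary 6.1. Both calls have $\sigma\le1$ and $\sigma t\le2$. Their noise terms are therefore $O_p(\sqrt d\,S(D)/\mu)$ and $O_p(S_Q(D)/\mu)$, and Slutsky's theorem gives the coverage. ∎

By Theorem 1.4, no general exact-GDP method can keep the center's error at $O(\sqrt d\,S/\mu)$ while taking $\beta\gg\mu/\sqrt d$.

## 7 Conclusion

The cost of smooth sensitivity under GDP is governed by the exponent $\Lambda$. The safety margin of PTR-GDP has the right order in high dimension. In low dimension it is already large enough to give exact GDP.

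The bounds in Theorem 1.4 still differ by a factor $e^{O(1+\sqrt\Lambda)}$. The sharp lower bound uses very large $n$, while the i.i.d. bound uses polynomial $n$ and loses a constant in the exponent. Both are worst-case over estimators, and a particular estimator may allow smaller error.

## Appendix

Appendix A proves two general facts about GDP. Appendix B proves the upper bounds, and Appendix C the lower bounds.

## A Auxiliary Results

**Lemma A.1 (GDP along a flow).** Let $W$ have a positive smooth density $p$ on $\mathbb R^d$. Let $\varphi_s$ be the flow of the vector field $V(x)=\gamma x+v$, and put $\psi=-\operatorname{div}(pV)/p$. Suppose $\mathbb E|\psi(W)|<\infty$ and $\langle V,\nabla\psi\rangle\le\mu^2$ everywhere, with $\mu>0$. Then $W$ and $\varphi_1(W)$ satisfy (1) with $\delta=0$, in both orders.

*Proof.* Put $X=\psi(W)/\mu$. Let $g$ be a bounded, nondecreasing $C^1$ function with bounded derivative. Take a smooth, compactly supported $\chi$ with values in $[0,1]$ that equals one on the unit ball, and put $\chi_R(x)=\chi(x/R)$. Integration by parts gives
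$$\mathbb E[Xg(X)\chi_R]=\mu^{-2}\,\mathbb E[g'(X)\langle V,\nabla\psi\rangle\chi_R]+\mu^{-1}\,\mathbb E[g(X)\langle V,\nabla\chi_R\rangle].$$
The function $\langle V,\nabla\chi_R\rangle$ is bounded uniformly in $R\ge1$ and vanishes on $\|x\|<R$. Letting $R\to\infty$ yields
$$\mathbb E[Xg(X)-g'(X)]\le0.$$

For $a\in\mathbb R$, choose
$$g(x)=\int_0^1\Phi\Big(\frac{sx-a}{\sqrt{1-s^2}}\Big)\,ds,$$
which has the required properties. Let $Z\sim N(0,1)$. Differentiating $\mathbb E(sx+\sqrt{1-s^2}Z-a)_+$ in $s$ and integrating over $[0,1]$ shows that $xg(x)-g'(x)=(x-a)_+-\mathbb E(Z-a)_+$. Hence
$$\mathbb E(X-a)_+\le\mathbb E(Z-a)_+=\phi(a)-a\Phi(-a).$$
Any test $f$ with $\mathbb Ef(W)=\Phi(-a)$ therefore satisfies
$$\mathbb E[Xf(W)]\le a\Phi(-a)+\mathbb E(X-a)_+\le\phi(a).\tag{4}$$

Now fix a test $f$ and put $F(s)=\mathbb Ef(\varphi_s(W))$. Since $p>0$, either $F$ is constantly $0$ or $1$, or it takes values in $(0,1)$. Only the last case needs an argument. The density of $\varphi_s(W)$ is $p_s=e^{-d\gamma s}\,p\circ\varphi_{-s}$, and $\partial_sp_s=(\psi\circ\varphi_{-s})\,p_s$. By Fubini's theorem $F$ is absolutely continuous, and (4) gives, for almost every $s$,
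$$F'(s)=\mathbb E[\psi(W)f(\varphi_s(W))]\le\mu\,\phi(\Phi^{-1}(F(s))).$$
Thus $\Phi^{-1}(F(1))\le\Phi^{-1}(F(0))+\mu$. Applying this to $1-f$ gives the other order. ∎

Integrating the Mills ratio bounds $s\le\phi(s)/\Phi(-s)\le s+1$ gives, for $t,a\ge0$,
$$e^{-a(t+a/2+1)}\le\frac{\Phi(-t-a)}{\Phi(-t)}\le e^{-a(t+a/2)}.\tag{5}$$

**Lemma A.2 (Group privacy on average).** Let $M$ be $(\mu,\delta)$-GDP. Let $(D,D',E)$ be a finitely supported random triple, independent of the coins of $M$, where $E$ is a set of outputs and $D,D'$ differ in at most $k$ records. If $\mathbb P(M(D)\in E)\ge\Phi(-t)$ with $t\ge0$, then
$$\mathbb P(M(D')\in E)\ge\Phi(-t-k\mu)-k\delta.$$
If $t+k\mu\le z-3$, the right side is at least $\frac12\Phi(-t-k\mu)$.

*Proof.* Let $g(x)=\Phi(\Phi^{-1}(x)-\mu)$, extended by zero to $x\le0$. This function is convex and nondecreasing, with slope at most one on $(-\infty,1/2]$. Join $D$ to $D'$ by $k$ steps that each change at most one record, and let $\pi_j$ be the probability of $E$ after $j$ steps. By (1) and Jensen's inequality, $\pi_{j+1}\ge g(\pi_j-\delta)$. Induction gives $\pi_j\ge\Phi(-t-j\mu)-j\delta$.

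For the last claim, put $T=t+k\mu$. Then
$$k\delta=k\mu e^{-z^2/2}\le Te^{-(T+3)^2/2}\le\tfrac14e^{-T^2/2-T}\le\tfrac12\Phi(-T),$$
where the final step is (5). ∎

## B Proofs of the upper bounds

### B.1 Proof of Proposition 4.2

Put $y=2\sigma^2h$. Since $\lambda=he^{-2u}$, condition (2) gives
$$\frac{d}{du}(\log\lambda+y)=\frac{h'(1+y)}h-2\le0.$$
Comparing with the limit $u\to-\infty$, we obtain
$$\lambda(x)\le\lambda(0)e^{-y}.\tag{6}$$
The density $f$ of $\log\|W\|$ satisfies $f'=(d-h)f$, so $\int_{-\infty}^Uhf=d\int_{-\infty}^Uf-f(U)$. Since $\liminf_{U\to\infty}f(U)=0$,
$$\mathbb E\,h(\log\|W\|)=d.\tag{7}$$

Fix $D\sim D'$, ordered so that $S(D')=e^\gamma S(D)$ with $0\le\gamma\le\beta$. After a common affine change of variables, the outputs are $W$ and $e^\gamma W+v_0$, with $\|v_0\|\le1/c$. The second is $\varphi_1(W)$ for $V(x)=\gamma x+v$, where $v=\gamma v_0/(e^\gamma-1)$, or $v=v_0$ if $\gamma=0$. In particular $\|v\|\le1/c$.

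We check the hypotheses of Lemma A.1. Here $\psi=-\gamma d+\lambda\langle x,V\rangle$, so $|\psi|\le\gamma d+\gamma h+\sqrt{\lambda h}\,\|v\|$. This is integrable by (6) and (7).

For $x\ne0$, put $\zeta=\langle x,v\rangle/\|x\|^2$. Then $\psi=-\gamma d+h(\gamma+\zeta)$, and
$$\langle V,\nabla\log\|x\|\rangle=\gamma+\zeta,\qquad \langle V,\nabla\zeta\rangle=\frac{\|v\|^2}{\|x\|^2}-\gamma\zeta-2\zeta^2.$$
Using (2),
$$\begin{aligned}\langle V,\nabla\psi\rangle&=h'(\gamma+\zeta)^2-h(\gamma\zeta+2\zeta^2)+\lambda\|v\|^2\\&\le\frac h{1+y}\big[2\gamma^2+(3-y)\gamma\zeta-2y\zeta^2\big]+\lambda\|v\|^2.\end{aligned}$$
By AM–GM, $(3-y)\gamma\zeta\le2\gamma^2/y+y(3-y)^2\zeta^2/8$. Also $(3-y)^2-16=(y+1)(y-7)$. Therefore
$$\langle V,\nabla\psi\rangle\le\frac{\gamma^2}{\sigma^2}+\frac{y(y-7)}8\,h\zeta^2+\lambda\|v\|^2.$$
Cauchy–Schwarz gives $h\zeta^2\le\lambda\|v\|^2$. Combining this with (6) and $1+y^2/8\le e^y$,
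$$\langle V,\nabla\psi\rangle\le\frac{\gamma^2}{\sigma^2}+\Big(1+\frac{y^2}8\Big)\lambda\|v\|^2\le\frac{\beta^2}{\sigma^2}+\frac{\lambda(0)}{c^2}.$$
The bound extends to $x=0$ by continuity, and Lemma A.1 completes the proof. ∎

### B.2 Proof of Lemma 4.3

(a) Put $\xi=\sigma Z$. The density is
$$p(x)=(2\pi)^{-d/2}\,\mathbb E\exp\big(-d\xi-\tfrac12e^{-2\xi}\|x\|^2\big).$$
It is smooth because $\xi$ has all exponential moments. Differentiation gives $\lambda(x)=\mathbb E[e^{-2\xi}\mid W=x]$, so
$$\lambda(0)=\frac{\mathbb Ee^{-(d+2)\xi}}{\mathbb Ee^{-d\xi}}=e^{2\sigma^2(d+1)}.$$

Given $\|W\|=e^u$, the density of $\xi$ is proportional to $e^{-U(\xi)}$, where
$$U(\xi)=\frac{\xi^2}{2\sigma^2}+d\xi+\frac R2,\qquad R=e^{2(u-\xi)}.$$
Under this conditional law, $h=\mathbb ER$, and differentiating in $u$ gives $h'=2h-\operatorname{Var}R$. Integration by parts in $\xi$ gives
$$\mathbb EU'=0,\qquad\mathbb E[RU']=-2h,\qquad\mathbb E(U')^2=\mathbb EU''=\sigma^{-2}+2h.$$
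By Cauchy–Schwarz, $\operatorname{Var}R\ge4h^2/(\sigma^{-2}+2h)$. Substituting into the formula for $h'$ gives (2).

(b) The function $y$ is smooth in $x$, and $y\sim2\log\|x\|$ at infinity, so the density is smooth and normalizable. From $dy/du=2y/(1+y)$ we get $h=y/(2\sigma^2)$ and $\lambda=e^{-y}$. Thus (2) holds with equality and $\lambda(0)=1$.

Evaluate $h$ at $\log\|W\|$. Its mean is $d$ by (7). Integrating $f'=(d-h)f$ by parts gives $\mathbb E(h-d)^2=\mathbb Eh'\le\sigma^{-2}$. The boundary terms vanish because $h$ grows at most linearly and $f$ decays at least exponentially.

By Markov's and Chebyshev's inequalities, both $h\le20d$ and $h\le d+5/\sigma$ hold with probability at least $1-\frac1{20}-\frac1{25}>0.9$. The claim follows from $\|W\|=\sqrt h\,e^{\sigma^2h}$. ∎

### B.3 Proof of Theorem 4.4

(a) Apply Proposition 4.2 and Lemma 4.3(a) with $c=e^{\sigma t}/\mu_2$. The squared privacy parameter is
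$$\mu_1^2+\mu_2^2e^{2\sigma(\sigma(d+1)-t)}\le\mu^2.$$

(b) We refine the argument of [PSLM26, Lemma 5.4]. Let $P$ and $Q$ be the joint laws of $\mathcal B$ and the output on neighbors $D$ and $D'$. Obtain a law $Q'$ from $Q$ by moving the conditional Gaussian mean to
$$\theta(D)+\min\{1,\mathcal B/S(D')\}\,(\theta(D')-\theta(D)).$$
This point is within $\mathcal B$ of $\theta(D)$, and $\log\mathcal B$ is a $\mu_1$-GDP Gaussian release. By composition, $P$ and $Q'$ satisfy (1) with $\delta=0$.

The total variation distance between two Gaussians with covariance $s^2I_d$ is at most the distance between their means divided by $s$. Hence
$$\operatorname{TV}(Q,Q')\le\mu_2\,\mathbb E\big[e^{-\sigma(Z+t)}\mathbf 1\{Z<-t\}\big]=\mu_2e^{\sigma^2/2-\sigma t}\,\Phi(\sigma-t)\le\mu_2e^{-t^2/2},$$
where the last step uses $t\ge\sigma$. This proves (1) for every ordered pair of neighbors. ∎

### B.4 Proof of Theorem 4.5

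Take $\mu_2^2=\mu^2/(2+\Lambda)$, $\mu_1^2=\mu^2-\mu_2^2$ and $\sigma=\beta/\mu_1$. Then
$$\sigma^2=b^2\Big(1+\frac1{1+\Lambda}\Big),\qquad5\sigma\le8\sqrt\Lambda.$$

If $bd\le z$, release $\theta(D)+S(D)W/\mu_2$ with Lambert noise $W$. This is $\mu$-GDP by Proposition 4.2. Since $\sigma^2d\le\Lambda+1$, Lemma 4.3(b) gives the error bound.

If $bd>z$, run Algorithm 1 with $t=z\sigma/b\ge\max\{z,\sigma\}$. This is $(\mu,\delta)$-GDP by Theorem 4.4(b), and $\sigma t\le\Lambda+1$. With probability at least $0.9$, $\|G\|\le\sqrt{20d}$ and $Z\le5$, which gives the same bound. ∎

## C Proofs of the lower bounds

### C.1 A tree of nested balls

Fix $\nu\in\{1,8\}$ and put $b_\nu=b/\nu$ and $L=b_\nu\min\{b_\nu d,z\}$. Thus $L=\Lambda$ for $\nu=1$ and $L=\Lambda'$ for $\nu=8$. Assume $L\ge400$, and note that $b_\nu^2\le L\le b_\nu^2d$.

We use $N$ blocks of $q$ coordinates each, and a tree of height $H$ in each block. The parameters are
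$$q=\lceil L/b_\nu^2\rceil,\quad N=\lfloor d/q\rfloor,\quad k=\lceil\sqrt L/\beta\rceil,\quad\ell=k\beta,\quad\eta=e^{-\ell},\quad a=\nu k\mu=\ell/b_\nu,$$
$$J_0=\lfloor(L-11\sqrt L)/\ell\rfloor,\quad t_0=2+aJ_0,\quad J=\lceil t_0^2\rceil,\quad H=J+J_0.$$
We have $q\le d$ and $\sqrt L\le\ell\le2\sqrt L$. Consequently
$$b_\nu(t_0+a+3)=5b_\nu+\ell J_0+\ell\le L-4\sqrt L.$$
This implies
$$t_0+a\le z-3,\qquad a(t_0+a+1)\le q(\ell-4),\qquad NH\le2dL.\tag{8}$$
The first inequality uses $L\le b_\nu z$. The second uses $L/b_\nu^2\le q$ and $\ell\ge\sqrt L$. The third uses $t_0^2\le qL$ and $J_0\le\sqrt L$.

Put $r=\sqrt N\eta^J/6$ and $\Gamma=\eta^{H-1}/k$. Since $N\ge db_\nu^2/(4L)$ and $\ell(J_0-1)\ge L-15\sqrt L$,
$$\frac r\Gamma=\frac{k\sqrt N}6e^{\ell(J_0-1)}\ge\frac{\sqrt d}{12\nu\mu}\,e^{L-15\sqrt L}.\tag{9}$$

Let $Y$ be a maximal $2\eta$-separated subset of the closed ball of radius $1/2$ about the origin in $\mathbb R^q$. Comparing volumes,
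$$|Y|\ge(4\eta)^{-q}\ge12\,e^{q(\ell-4)}.\tag{10}$$
Consider the tree of words over $Y$ of length at most $H$. Its leaves are the words of length $H$. Write $w|_j$ for the length-$j$ prefix of $w$, and $w\wedge w'$ for the longest common prefix of two words.

Give $w$ the label $x(w)=\sum_{j=1}^{|w|}\eta^{j-1}w_j$, and let $C(w)$ be the open ball of radius $\eta^{|w|}$ about $x(w)$. Since $\eta\le1/4$, the balls of the children of $w$ are disjoint subsets of $C(w)$, and every leaf satisfies
$$\|x(w)-x(w|_J)\|\le\tfrac23\eta^J.\tag{11}$$
For a tuple $\mathbf w=(w^1,\dots,w^N)$ of words, let $x(\mathbf w)\in\mathbb R^d$ concatenate their labels, padded with zeros.

An *encoding* assigns a dataset $D(\mathbf w,\omega)$ to each tuple $\mathbf w$ and each value of a finitely supported random seed $\omega$. We require that deleting the last letter of one word changes at most $\nu k$ records.

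**Lemma C.1 (No private decoding).** Fix an encoding, and let $\mathbf w$ be a uniformly random tuple of leaves, independent of $\omega$. Every $(\mu,\delta)$-GDP mechanism $M$ satisfies
$$\mathbb P\big(\|M(D(\mathbf w,\omega))-x(\mathbf w)\|<r\big)<1/4.$$

*Proof.* Suppose not. When the error is below $r$, at least $3N/4$ blocks have error below $\eta^J/3$. Hence some fixed block $i$ has error below $\eta^J/3$ with probability at least $3/16>\Phi(-1)$. Write $M_i$ for this block of the output.

Let $D_j$ be the encoded dataset after $w^i$ is replaced by $w^i|_j$, and put
$$p_j=\mathbb P\big(M_i(D_j)\in C(w^i|_j)\big).$$
By (11), $\mathbb P(M_i(D_H)\in C(w^i|_J))\ge\Phi(-1)$. The datasets $D_H$ and $D_J$ differ in at most $\nu kJ_0$ records. Lemma A.2, (8) and (5) give
$$p_J\ge\tfrac12\Phi(-(t_0-1))\ge\Phi(-t_0).$$

Suppose $j\ge1$ and $p_j\ge\Phi(-t_0)$. Choose $t\in[0,t_0]$ with $\Phi(-t)=\min\{p_j,1/2\}$. The same three facts give
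$$\mathbb P\big(M_i(D_{j-1})\in C(w^i|_j)\big)\ge\tfrac12\Phi(-t-a)\ge\tfrac12e^{-q(\ell-4)}\Phi(-t).$$
The $j$th letter of $w^i$ is uniform and independent of $(D_{j-1},w^i|_{j-1})$. The children's balls are disjoint and lie inside the parent's ball, so the left side is at most $p_{j-1}/|Y|$. By (10),
$$p_{j-1}\ge6\min\{p_j,1/2\}.$$
Since $p_{j-1}\le1$, this forces $p_j<1/2$ and $p_{j-1}\ge6p_j$.

Iterating from $j=J$ down to $j=1$, and using (5) with $t_0\ge2$,
$$p_0\ge6^J\Phi(-t_0)\ge\tfrac12(6/e)^{t_0^2}>1.$$
This is a contradiction. ∎

### C.2 Building the smooth pair

The estimator must be defined on all datasets. We build it from functions that measure how far a dataset is from describing each leaf.

**Lemma C.2.** For each $i\le N$ and each leaf $w$, let $f_{i,w}:\mathcal X^n\to\mathbb Z_{\ge0}$. Suppose that:

(i) changing one record changes each $f_{i,w}$ by at most one, and affects these functions for at most two values of $i$;

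(ii) $f_{i,w}+f_{i,w'}\ge2k(H-|w\wedge w'|)$ everywhere.

Then there is a $\beta$-smooth pair, depending on $D$ only through these functions, such that $\theta(D)=x(\mathbf w)$ and $S(D)=\Gamma$ whenever $f_{i,w^i}(D)=0$ for all $i$.

*Proof.* Subdivide each edge of the tree into $k$ steps, and interpolate the labels linearly. Define
$$m_i(D)=\max\big\{0,\ kH-\min_wf_{i,w}(D)\big\},\qquad S(D)=\frac1k\max_ie^{\ell-\beta m_i(D)}.$$
Let $\theta_i(D)$ be the label of the point $m_i(D)$ steps from the root on the path to a minimizing leaf, with ties broken in a fixed order. Let $\theta$ concatenate the $\theta_i$, padded with zeros.

By (i), each $m_i$ changes by at most one between neighbors, so $S(D)\le e^\beta S(D')$. By (ii), at most one leaf has $f_{i,w}(D)=0$, which gives the stated values of $\theta$ and $S$.

It remains to bound the local sensitivity. Fix $i$ and neighbors $D,D'$ with $m=m_i(D)\le m_i(D')$. Let $w,w'$ be their minimizing leaves. If $m\ge1$, then
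$$f_{i,w}(D)=kH-m,\qquad f_{i,w'}(D)\le kH-m+1.$$
Condition (ii) and integrality give $m\le k|w\wedge w'|$, which also holds when $m=0$. Both selected points therefore lie on the path to $w'$, at most one step apart.

If they differ, suppose the step lies on an edge from level $j$ to level $j+1$. Its length is at most $\eta^j/(2k)$. Both depths are at most $k(j+1)$, so $S(D)$ and $S(D')$ are both at least $\eta^j/k$. Thus each block moves by at most $\frac12\min\{S(D),S(D')\}$. At most two blocks move, which proves the claim. ∎

### C.3 Proof of Theorem 5.1

*The bound for $\Lambda\ge400$.* Take $\nu=1$ and $\mathcal X=\{0,1\}$. Reserve $k$ positions for each pair $(i,v)$, where $i\le N$ and $v$ is a nonempty word. In $D(\mathbf w)$, set these positions to one if $v$ is a prefix of $w^i$. Set all remaining positions to zero. This is an encoding with no seed.

Let $f_{i,w}(D)$ be the Hamming distance, on the positions of block $i$, between $D$ and the pattern of the leaf $w$. Condition (i) is immediate. The patterns of $w$ and $w'$ are at distance $2k(H-|w\wedge w'|)$, so the triangle inequality gives (ii).

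Lemma C.2 gives a pair with $\theta(D(\mathbf w))=x(\mathbf w)$ and $S(D(\mathbf w))=\Gamma$ for every tuple of leaves. By Lemma C.1, on one of these datasets the error is at least $r$ with probability more than $3/4$. Now apply (9).

*The bound $\sqrt d/(8000\mu)$.* For this part only, let $k=\lceil1/\mu\rceil$ and $K=2000$. Take $\mathcal X=[0,1]$ and reserve $k$ records for each coordinate $i\le d$. Let $\theta_i$ be their sum, and let $S\equiv1$. Set every record of block $i$ to $j_i/K$, where the $j_i$ are independent and uniform on $\{1,\dots,K\}$.

Suppose the error is below $k\sqrt d/(4K)$ with probability at least $1/4$. As in Lemma C.1, some fixed coordinate $i$ of the output is then within distance less than $k/(2K)$ of $kj_i/K$ with probability at least $\Phi(-1)$.

Replace the records of block $i$ by zeros. Since $k\mu\le2$ and $z\ge4$, Lemma A.2 shows that this event still has probability at least $\Phi(-3)-2e^{-8}>1/K$. But the output is now independent of $j_i$, and the $K$ possible intervals are disjoint. The probability is therefore at most $1/K$, a contradiction. Finally, $k\sqrt d/(4K)\ge\sqrt d/(8000\mu)$. ∎

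### C.4 Proof of Theorem 5.2

Take $\nu=8$, so that $L=\Lambda'$. A record is either a blank $\bot$ or a pair $(i,v)$, with $i\le N$ and $v$ a nonempty word.

*The model.* For a tuple of leaves $\mathbf w$, let $P_{\mathbf w}$ give mass $4k/n$ to each $(i,w^i|_j)$ with $i\le N$ and $1\le j\le H$. The remaining mass goes to $\bot$. This is possible because (8) gives $4kNH\le16dL^{3/2}/\beta\le n$. Put $\vartheta(P_{\mathbf w})=x(\mathbf w)$.

*The estimator.* Let $n_{i,v}$ count the records equal to $(i,v)$, and define
$$f_{i,w}(D)=\max\Big\{\sum_{j=1}^H(2k-n_{i,w|_j})_+,\ \sum_{v\text{ not a prefix of }w}n_{i,v}\Big\}.$$
Replacing one record changes each sum by at most one and involves at most two blocks, so (i) holds. For (ii), add the first sum for $w$ to the second sum for $w'$. The total is at least
$$\sum_{j>|w\wedge w'|}\big[(2k-n_{i,w|_j})_++n_{i,w|_j}\big]\ge2k(H-|w\wedge w'|).$$
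Lemma C.2 gives a permutation-invariant $\beta$-smooth pair.

*Part (a).* Generate the sample by first drawing $n$ independent tags. A tag equals $(i,j)$ with probability $4k/n$ for each $i\le N$ and $1\le j\le H$, and is blank otherwise. Then replace each tag $(i,j)$ by the record $(i,w^i|_j)$.

Let $\mathcal G$ be the event that every tag $(i,j)$ occurs between $2k$ and $8k$ times. Chernoff bounds, (8) and $k\ge\sqrt L\log(3d)$ give
$$\mathbb P(\mathcal G^c)\le2NHe^{-k/2}\le4dL\,(3d)^{-\sqrt L/2}\le4L\,3^{-\sqrt L/2}<0.03.$$
On $\mathcal G$ we have $f_{i,w^i}(D)=0$ for every $i$, which proves (a).

*Part (b).* Let the seed $\omega$ be the tag sequence conditioned on $\mathcal G$. For a tuple of words of any lengths, replace the tag $(i,j)$ by $(i,w^i|_j)$ if $j\le|w^i|$, and by $\bot$ otherwise. Deleting a last letter changes at most $8k$ records, so this is an encoding.

Suppose that under every $P_{\mathbf w}$ the ball has radius below $r$ with probability at least $1/2$. By the coverage assumption, its center is then at distance less than $r$ from $x(\mathbf w)$ with probability at least $0.3$. Conditional on $\mathcal G$, this probability is at least $0.27$. The center is a $(\mu,\delta)$-GDP release, so this contradicts Lemma C.1.

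Hence, under some $P_{\mathbf w}$, the radius is at least $r$ with probability more than $1/2$. Inequality (9) gives the first bound in (b). The second follows from $L-15\sqrt L\ge L/4\ge\Lambda/256$. ∎
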